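\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sel}{sel}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{Complexity of Semialgebraic Integer Programming with an Integrality Tolerance via Lattice Segment Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study integer feasibility of semialgebraic sets, which need not be convex or bounded, when integrality is required only up to a tolerance $\eps>0$. The task is to find a point of the set whose coordinates are within $\eps$ of integers, or to determine that the set has no integer point. We introduce a decomposition, \emph{Lattice Segment Cover}, that solves this task in time polynomial in the encoding size, the degree and $1/\eps$ when the number of variables is fixed. For any number of variables, we bound the size of a nearly integral solution, and we show that the analogous task for sentences with arbitrary integer quantifiers is decidable. If the tolerance is a computable nonincreasing function of the norm of the solution, the feasibility task is decidable exactly when this function does not decay at least as fast as some negative power.
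\end{abstract}

\section{Introduction}

Hildebrand and G\"o\ss~\cite{HG} consider the problem of finding an integer point in
\begin{equation}\label{eq:main}
S=(K_1\cup\dots\cup K_l)\setminus(C_1\cup\dots\cup C_m),
\end{equation}
where all $K_j$ and $C_i$ are convex subsets of $\R^n$. Their algorithm is polynomial in fixed dimension when the first union is a polytope and the removed sets have a Boundary Hyperplane Cover. They explain the restriction to a polytope by two planar examples. With a curved set $K_1$, the problem is NP-hard. With an unbounded polyhedron, it includes Pell equations whose smallest solutions have exponentially many digits. For general polynomial constraints there is a third obstacle: the problem is undecidable, even in fixed dimension~\cite{Mat}.

We show that all three obstacles disappear when integrality is understood as it is in numerical solvers. Call a point \emph{$\eps$-integral} if each coordinate is within $\eps$ of an integer. Given any semialgebraic set $S$, we either find an $\eps$-integral point that lies exactly in $S$, or determine that $S\cap\Z^n=\emptyset$. The tolerance is measured in lattice units. It does not grow with the diameter of $S$, which may be exponentially large or infinite, so one cannot simply lay a grid over $S$.

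Our tool is a structure that we call \emph{Lattice Segment Cover}. Suppose that $v$ is a short integer vector and that the segment from $x\in S$ to $x+v$ stays close to $S$. Modulo $\Z^n$, this segment is a closed circle. Integrality in direction $v$ can therefore be restored afterwards, and we may project along $v$. We prove that every point of $S$ starts such a segment, apart from the points in polynomially many unit cubes. See Definition~\ref{def:cover} and Theorem~\ref{thm:cover}.

\subsection{Literature: Complexity of integer feasibility}

\paragraph{Convex sets.}
Lenstra~\cite{Len} solved integer linear programs in polynomial time in fixed dimension. Khachiyan and Porkolab~\cite{KP} extended this to convex semialgebraic sets, bounded or not. Their bound on the size of a solution combines quantifier elimination, Kronecker's theorem and an induction over lattice hyperplanes. Section~\ref{sec:size} follows that outline without convexity. Dadush~\cite{Dad} studies approximate integer programming in which a convex body is enlarged by a factor $1+\eps$.

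\paragraph{Non-convex sets.}
In fixed dimension, a concave function can be minimized exactly over the integer points of a polytope in polynomial time~\cite{CHKM}. This is now also known for quadratic and cubic objectives~\cite{AH,AH2,Wei}, while degree four is NP-hard in the plane~\cite{DHKW}. For higher degrees there are approximation schemes~\cite{DHKW,Hil}. They return integer points, but they need bounded regions with linear constraints, and their error is relative to the objective value or its range. Linear $\forall\exists$ sentences are tractable in fixed dimension~\cite{Kan}. One more alternation is NP-hard, even with a fixed number of inequalities~\cite{NP}. Gao, Avigad and Clarke~\cite{GAC} decide sentences over the reals up to a tolerance, provided that all quantifiers are bounded.

\subsection{Literature: Semialgebraic sets modulo a lattice}

The closest earlier work is that of Peterzil and Starchenko~\cite{PS}, which answers questions of Ullmo and Yafaev~\cite{UY}. They describe the closure of the image of an o-minimally definable set in $\R^n/\Z^n$ by finitely many families of translated subtori. Limits of definable families are treated in~\cite{PS2}. The picture in which a long piece of $S$ fills out a subtorus comes from this work. These theorems are qualitative, and our proofs do not use them.

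The equidistribution of curves in Section~\ref{sec:size} is a classical argument of Weyl and van der Corput; see also~\cite{Bos}. Section~\ref{sec:quant} has an analogue for finite fields in Hrushovski's approximate quantifier elimination with an additive character~\cite{Hru}.

\subsection{Contributions}

All sets are given by explicit polynomial inequalities with integer coefficients, and continuous variables are allowed.

Our main result, Theorem~\ref{thm:main}, solves the task above in time polynomial in the encoding size, the degree and $1/\eps$, when the total number of variables is fixed. It applies to every instance of~\eqref{eq:main} with semialgebraic data. It extends to mixed-integer polynomial optimization (Theorem~\ref{thm:opt}). Polynomial dependence on $\log(1/\eps)$ is impossible unless P${}={}$NP. The decomposition also gives a flatness theorem without convexity (Corollary~\ref{cor:flat}). We know of no earlier polynomial algorithm for this task, even for bounded sets and constant $\eps$.

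Three further results hold in every dimension. A set with an integer point has an $\eps$-integral point of explicitly bounded size (Theorem~\ref{thm:size}). Sentences with any sequence of unbounded integer and real quantifiers can be decided up to tolerance $\eps$ (Theorem~\ref{thm:quant}). Finally, we determine exactly how fast a computable nonincreasing tolerance may decay before undecidability returns (Theorem~\ref{thm:threshold}).

In general, the point we return is only $\eps$-integral. Thus our results do not contain the theorem of~\cite{HG}, which is exact and allows oracles. We do find an exact solution whenever some integer point lies at depth $\eps$ inside $S$ (Corollary~\ref{cor:exact}).

\subsection{Outline}

Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:cases} gives two hard cases and the simple case of a long arc. Sections~\ref{sec:cover} and~\ref{sec:alg} contain the decomposition and the algorithm. Section~\ref{sec:size} treats solution sizes and optimization, Section~\ref{sec:quant} treats quantifiers, and Section~\ref{sec:char} characterizes the decidable tolerances.

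\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the maximum norm and its operator norm. For $S\subseteq\R^n$, put
\[
S^\eps:=S+[-\eps,\eps]^n .
\]
Thus $S$ has an $\eps$-integral point if and only if $S^\eps\cap\Z^n\neq\emptyset$. The space $\R^0=\Z^0$ is a single point. A nonzero integer vector is \emph{primitive} if its entries have greatest common divisor one.

A \emph{description} of $S$ has the form
\begin{equation}\label{eq:desc}
S=\{x\in\R^n:\ \Phi(x,y)\text{ for some }y\in\R^{N-n}\}.
\end{equation}
Here $\Phi$ is a Boolean combination of sign conditions on $s$ polynomials of degree at most $d$, where $d\ge2$. Their coefficients are integers of at most $\tau$ bits. The variables $y$ are the continuous variables. We write $\langle\Phi\rangle$ for the binary encoding size.

\subsection{Feasibility Problem}

\begin{definition}[Weak Integer Feasibility]
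Given a description of $S$ and a rational $\eps\in(0,1]$, either return $z\in S^\eps\cap\Z^n$, or correctly assert that $S\cap\Z^n=\emptyset$.
\end{definition}

If $S$ has an $\eps$-integral point but no integer point, both answers are allowed.

\subsection{Tools}

\begin{theorem}[{Quantifier Elimination and Sampling, \cite[Chapters 13 and 14]{BPR}}]\label{thm:qe}
There is an absolute constant $c$ with the following property. Consider a formula over the reals with at most $N$ free variables and $\omega\ge1$ quantifier blocks of at most $N$ variables each. Suppose it involves $s$ real polynomials of degree at most $d$, and put $E=(cN)^{\omega+1}$. Then it is equivalent to a quantifier-free formula with at most $(sd)^E$ polynomials of degree at most $d^E$.

If the input coefficients are integers of at most $\tau$ bits, then the output coefficients are integers of at most $\tau d^E$ bits. In this case the running time is $(sd)^E$ times a polynomial in the input length. For fixed $N$ and $\omega$, one can also find in polynomial time a satisfying point with real algebraic coordinates, if a satisfying point exists.
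\end{theorem}

Note that the bounds on degrees and bit sizes do not depend on $s$. We often apply the theorem with one free variable. A subset of $\R$ defined by a quantifier-free formula with parameters $s,d,\tau$ has $O(sd)$ connected components. By Cauchy's root bound, their finite endpoints have absolute value at most $2^{\tau+1}$.

We use two more standard facts; see~\cite{vdD}. First, a semialgebraic function of one variable is $C^2$ outside a finite set. Second, one can select a point $\sel(X)$ from each nonempty semialgebraic set $X\subseteq\R^n$ by a first-order rule that depends only on $n$. For $n=1$, take the leftmost component of $X$. Select its midpoint if it is bounded, its point at distance one from the endpoint if it is a ray, and $0$ if it is $\R$. For $n>1$, select the coordinates one after another.

\begin{lemma}[Basis Completion]\label{lem:basis}
For every primitive $v\in\Z^n$ there is $B\in\Z^{n\times(n-1)}$, with entries of absolute value at most $\|v\|+1$, such that $(B\mid v)$ is unimodular.
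\end{lemma}

\begin{proof}
Extend $a_1=v$ to a basis $a_1,\dots,a_n$ of $\R^n$ by unit vectors. Among the integer points $\sum_{i\le j}\mu_ia_i$ with all $\mu_i\in[0,1]$ and $\mu_j>0$, let $b_j$ minimize $\mu_j$. By induction on $j$, the vectors $b_1,\dots,b_j$ generate the integer points in the span of $a_1,\dots,a_j$. Moreover, $b_1=v$ and $\|b_j\|\le\|v\|+1$.
\end{proof}

\section{Hard and Simple Cases}\label{sec:cases}

\subsection{Hard Cases: Tiny Tolerances and Oracles}

\begin{example}[NP-hardness when $\eps$ is written in binary]
Given positive integers $a,b,c$, it is NP-complete to decide whether $t^2\equiv b\pmod a$ has a solution with $1\le t\le c$~\cite{MA}. Let
\[
S=\{x\in\R^2: x_2^2=b+ax_1,\ 1\le x_2\le c\},\qquad \eps=\frac1{a+2c+2}.
\]
Every $z\in S^\eps\cap\Z^2$ satisfies $1\le z_2\le c$ and $|z_2^2-b-az_1|\le(2c+1+a)\eps<1$. Hence $z\in S$. Unless P${}={}$NP, weak integer feasibility cannot be solved in time polynomial in $\langle\Phi\rangle$ and $\log(1/\eps)$, even for $N=d=2$.
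\end{example}

\begin{example}[Convex sets given by oracles]
Let $K$ be the convex hull of the points $(i,i^2)$, $i=1,\dots,R$. Let $C$ be either $K$, or $K$ with one vertex deleted. Then $C$ is convex, and $K\setminus C$ is empty or a single integer point. If $C$ is given by a membership oracle, distinguishing these cases takes $R$ queries, whatever the tolerance. This is why we require explicit descriptions.
\end{example}

\subsection{Simple Case: A Long and Nearly Straight Arc}

\begin{lemma}\label{lem:arc}
Let $q\ge2$ be an integer and let $H=(2q)^n$. Suppose that $\gamma:[0,H]\to S$ is $C^1$, that $\|\gamma'(0)\|=1$, and that
\[
\|\gamma'(t)-\gamma'(0)\|\le\frac1{2qH}\qquad\text{for all }t.
\]
Then there is a primitive $v\in\Z^n$ with $\|v\|\le H$ and $\gamma(0)+[0,1]v\subseteq S^{1/q}$.
\end{lemma}

\begin{proof}
Put $u=\gamma'(0)$. Dirichlet's approximation theorem gives an integer $1\le r\le H$ and $w\in\Z^n$ with $\|ru-w\|\le1/(2q)$. Since $\|ru\|=r$, we have $\|w\|=r$. For $t\in[0,1]$,
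\[
\|\gamma(tr)-\gamma(0)-tw\|\le\|\gamma(tr)-\gamma(0)-tru\|+\|ru-w\|\le\frac r{2qH}+\frac1{2q}\le\frac1q .
\]
Let $v$ be $w$ divided by the greatest common divisor of its entries.
\end{proof}

\section{Decomposition via Lattice Segment Cover}\label{sec:cover}

\subsection{Lattice Segment Cover}

\begin{definition}[Lattice Segment Cover]\label{def:cover}
Let $S\subseteq\R^n$ with $n\ge1$, let $q\ge2$ be an integer, and put $H=(2q)^n$. Let $\mathcal V$ be the set of primitive vectors $v$ with $\|v\|\le H$. The \emph{Lattice Segment Cover} of $S$ of order $q$ consists of the sets
\[
S_v:=\{x\in S:\ x+[0,1]v\subseteq S^{1/q}\}\quad(v\in\mathcal V)
\]
and the \emph{remainder} $S_0:=S\setminus\bigcup_{v\in\mathcal V}S_v$.
\end{definition}

The next theorem says that the remainder is small. The bound depends neither on the coefficients nor on the diameter of $S$.

\begin{theorem}[Size of the Remainder]\label{thm:cover}
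For every $n\ge1$ there is a constant $c_n$ such that the following holds. Let $S\subseteq\R^n$ be defined by a quantifier-free formula with $s$ real polynomials of degree at most $d$. Then the projection of $S_0$ onto each coordinate axis is covered by at most $(sdq)^{c_n}$ intervals of length one.
\end{theorem}

\begin{proof}
In this proof, \emph{few} means at most $(sdq)^c$, where $c$ depends only on $n$.

\medskip
\noindent\underline{A curve in the remainder.}
Each $S_v$ is defined from $S$ with $O(n)$ quantified variables, and $\mathcal V$ has few elements. By Theorem~\ref{thm:qe}, the set $S_0$ is defined by few polynomials, whose degrees satisfy a bound of the same form. Let $I$ be the projection of $S_0$ onto the first axis; the other axes are treated in the same way. Define
\[
\sigma:I\to S_0,\qquad \sigma(t)=\sel\{x\in S_0:x_1=t\}.
\]
Let $I'$ be the set of interior points of $I$ near which $\sigma$ is $C^1$. Then $I\setminus I'$ is finite. Since $\sigma_1(t)=t$, we have $\|\sigma'(t)\|\ge1$ on $I'$.

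\medskip
\noindent\underline{Splitting by direction.}
Cover $[-1,1]^n$ by $(4qH)^n$ cubes of side $1/(2qH)$. For such a cube $Q$, an index $j$ and a sign $\rho\in\{-1,1\}$, let
\[
I(Q,j,\rho)=\Bigl\{t\in I':\ \rho\,\sigma_j'(t)=\|\sigma'(t)\|,\ \ \frac{\sigma'(t)}{\|\sigma'(t)\|}\in Q\Bigr\}.
\]
There are few such sets, and they cover $I'$. Each of them, and also $I\setminus I'$, is defined from $S_0$ by a first-order formula whose shape depends only on $n$. By Theorem~\ref{thm:qe}, each has few connected components.

\medskip
\noindent\underline{Every component is short.}
Suppose that a component of $I(Q,j,\rho)$ has length greater than $H$. On it, the function $\rho\sigma_j$ has derivative $\|\sigma'\|\ge1$, so we may use this function as a new parameter. After a shift of the parameter, we obtain a $C^1$ arc $\gamma:[0,H]\to S_0$ with derivative $\sigma'/\|\sigma'\|\in Q$. Lemma~\ref{lem:arc} gives $\gamma(0)\in S_v$ for some $v\in\mathcal V$. This contradicts $\gamma(0)\in S_0$.

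Thus $I$ is a union of few points and intervals of length at most $H$. It is therefore covered by few unit intervals.
\end{proof}

\subsection{Projection along a Lattice Segment}

For $v\in\mathcal V$, take a matrix $B_v$ from Lemma~\ref{lem:basis} and define
\begin{equation}\label{eq:proj}
T_v:=\{w\in\R^{n-1}:\ B_vw+\theta v\in S_v\text{ for some }\theta\in\R\},\qquad q':=n(H+1)q .
\end{equation}

\begin{lemma}[Projection and Lifting]\label{lem:lift}
If $S_v$ has an integer point, then so does $T_v$. Conversely, suppose that $B_vw+\theta v\in S_v$ and that $\|w-z'\|\le1/q'$ for some $z'\in\Z^{n-1}$. Then
\[
z:=B_vz'+\lceil\theta\rceil v\in S^{2/q}\cap\Z^n .
\]
\end{lemma}

\begin{proof}
The first claim holds because $(B_v\mid v)$ is unimodular. For the second, note that $\lceil\theta\rceil-\theta\in[0,1]$. By the definition of $S_v$, we have $B_vw+\lceil\theta\rceil v\in S^{1/q}$. This point differs from $z$ by $B_v(w-z')$, which has norm at most $n(H+1)/q'=1/q$.
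\end{proof}

Khinchine's flatness theorem places a lattice-free convex body in a bounded number of lattice slabs. We obtain a version without convexity.

\begin{corollary}[Flatness of Semialgebraic Sets]\label{cor:flat}
Let $S$ be as in Theorem~\ref{thm:cover}, and let $0<\eps\le1$. If $S$ has no $\eps$-integral point, then $S$ is covered by at most $(sd/\eps)^c$ slabs $\{x:a\le\xi^\top x\le a+1\}$, where $\xi\in\Z^n$ and $0<\|\xi\|\le(2/\eps)^c$. The constant $c$ depends only on $n$.
\end{corollary}

\begin{proof}
We use induction on $n$. In dimension zero, the hypothesis says that the set is empty. For $n\ge1$, take $q=\lceil2/\eps\rceil$. Theorem~\ref{thm:cover} covers $S_0$. By Lemma~\ref{lem:lift}, no $T_v$ has a $(1/q')$-integral point. Hence Theorem~\ref{thm:qe} and the induction hypothesis cover each $T_v$ by polynomially many slabs. Pull these back under the first $n-1$ rows of $(B_v\mid v)^{-1}$. These rows form an integer matrix of full row rank with entries polynomial in $q$, and the resulting slabs cover $S_v$.
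\end{proof}

\section{Complexity of Weak Integer Feasibility}\label{sec:alg}

\begin{algorithm}[h]
\caption{$\mathtt{WeakFeas}(S,\eps)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE If $n=0$, return the point of $\Z^0$ if it lies in $S$; otherwise assert infeasibility.
\STATE Eliminate the continuous variables. Compute the Lattice Segment Cover of order $q=\lceil2/\eps\rceil$.
\STATE For each $i$, list the set $Z_i$ of integers in the $i$th coordinate projection of $S_0$.
\STATE If some $z\in Z_1\times\dots\times Z_n$ lies in $S$, return it.
\FOR{$v\in\mathcal V$}
\STATE Call $\mathtt{WeakFeas}(T_v,1/q')$, with $T_v$ and $q'$ as in~\eqref{eq:proj}.
\STATE If it returns $z'$, find $(w,\theta)$ as in Lemma~\ref{lem:lift} and return $B_vz'+\lceil\theta\rceil v$.
\ENDFOR
\STATE Assert that $S\cap\Z^n=\emptyset$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Weak Integer Feasibility in Fixed Dimension]\label{thm:main}
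Algorithm~\ref{alg:main} solves weak integer feasibility for every set of the form~\eqref{eq:desc}. When $N$ is fixed, it runs in time polynomial in $\langle\Phi\rangle$, $d$ and $1/\eps$. If it returns $z$, then within the same time we can compute a real algebraic point $(x,y)$ that satisfies $\Phi$ and $\|x-z\|\le\eps$.
\end{theorem}

\begin{proof}
\textbf{Correctness.} We use induction on $n$. Every returned point lies in $S^\eps$, by Lemma~\ref{lem:lift} and $2/q\le\eps$. Suppose that $S$ has an integer point. If that point lies in $S_0$, line 4 returns a point. Otherwise it lies in some $S_v$. Then $T_v$ has an integer point, and the corresponding recursive call returns a point. So line 9 is reached only if $S\cap\Z^n=\emptyset$.

\textbf{Complexity.} Consider one call, without its recursive calls. There are at most $(2H+1)^n$ vectors $v$, which is polynomial in $q$. Each $B_v$ can be found by exhaustive search in time polynomial in $H$. Theorem~\ref{thm:qe} computes $S_v$, $T_v$, $S_0$ and the projections of $S_0$ in polynomial time. By Theorem~\ref{thm:cover}, each $Z_i$ has polynomially many elements. We list them by isolating the endpoints of the components of the projection. The pair $(w,\theta)$ is found by sampling, in time polynomial in the size of the input and of $z'$.

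Each call therefore makes polynomially many recursive calls, with descriptions of polynomial size and degree, and with $q'$ polynomial in $q$. The depth is at most $n$, which is fixed. Hence the total time and the output size are polynomial. One more sampling step gives $(x,y)$.
\end{proof}

\begin{corollary}[Exact Solutions at Positive Depth]\label{cor:exact}
For fixed $N$, in time polynomial in $\langle\Phi\rangle$, $d$ and $1/\eps$, we can either find a point of $S\cap\Z^n$, or correctly assert that no $z\in\Z^n$ satisfies $z+[-\eps,\eps]^n\subseteq S$.
\end{corollary}

\begin{proof}
Compute $T=\{x:x+[-\eps,\eps]^n\subseteq S\}$ by Theorem~\ref{thm:qe}. Apply Theorem~\ref{thm:main} to $T$, and note that $T^\eps\subseteq S$.
\end{proof}

\section{Size of Solutions in Unbounded Sets}\label{sec:size}

In this section $N$ need not be fixed, and $q\ge2$ is an integer. Call a number \emph{moderate} if its absolute value is at most
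\[
2^{(\tau+\log_2 q)\,d^{\poly(N)}} .
\]
Here $\poly$ stands for an effectively given polynomial that does not depend on the instance. It may differ between occurrences.

\subsection{Nearly Integral Points or Lattice Hyperplanes}

For $n\ge1$, put $L=n^2q^4$ and define
\[
\Xi=\{\xi\in\Z^n:0<\|\xi\|\le L\},\qquad g(x)=\min_{\xi\in\Xi}|\xi^\top x| .
\]
The condition $g(x)\ge t$ is a Boolean combination of linear inequalities with coefficients at most $L$ in absolute value. Their number does not affect the degrees or bit sizes in Theorem~\ref{thm:qe}.

\begin{lemma}\label{lem:dichotomy}
Let $S$ be given by~\eqref{eq:desc}, with $n\ge1$.
\begin{enumerate}
\item[(a)] If $g$ is bounded on $S$, then every point of $S\cap\Z^n$ lies on a hyperplane $\xi^\top x=k$, where $\xi\in\Xi$ is primitive and $k$ is a moderate integer.
\item[(b)] If $g$ is unbounded on $S$, then $S^{1/q}$ has an integer point of moderate norm.
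\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that $S\neq\emptyset$. By Theorem~\ref{thm:qe}, the finite endpoint of $\{t:g(x)\ge t\text{ for some }x\in S\}$ is moderate. The minimum that defines $g$ is attained at a primitive vector.

(b) \underline{A curve on which $g$ grows.}
For $t\ge0$, the set $X_t=\{x\in\cl(S):g(x)\ge t\}$ is closed and nonempty. Among its points of least Euclidean norm, let $\gamma(t)$ be the lexicographically smallest. For $\xi\in\Xi$, put $\varphi_\xi(t)=\xi^\top\gamma(t)$. The graph of $\varphi_\xi$ is defined with a constant number of blocks of $O(N)$ variables. Hence it has a quantifier-free description in $\R^2$ with degrees at most $d^{\poly(N)}$ and moderate coefficients.

Since $\varphi_\xi$ is semialgebraic, it is eventually $C^2$ with monotone derivative. Since $|\varphi_\xi(t)|\ge t$, the limit of $|\varphi_\xi'|$ lies in $[1,\infty]$. So for all large $T$,
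\begin{equation}\label{eq:regular}
\varphi_\xi\text{ is $C^2$ on $(T,\infty)$, with $\varphi_\xi'$ monotone and $|\varphi_\xi'|\ge\tfrac12$ there.}
\end{equation}
The set of these $T$ is defined from the graph with a constant number of variables. By Theorem~\ref{thm:qe}, it contains a moderate number, and the bound is the same for all $\xi$. Fix a moderate integer $T_0\ge0$ that exceeds such a number for every $\xi\in\Xi$. Put $W=2(2L+1)^n$. Integration by parts and~\eqref{eq:regular} give
\begin{equation}\label{eq:vdc}
\Bigl|\int_{T_0}^{T_0+W}e^{2\pi i\varphi_\xi(t)}\,dt\Bigr|\le\frac{2+2+2}{2\pi}<1\qquad(\xi\in\Xi).
\end{equation}
The three terms bound the two boundary values and the total variation of $1/\varphi_\xi'$.

\medskip
\noindent\underline{The curve passes near the lattice.}
Let
\[
F(x)=\prod_{j=1}^n\cos^{2L}(\pi x_j)=\sum_{\|\xi\|\le L}a_\xi e^{2\pi i\xi^\top x}.
\]
The coefficients are nonnegative and sum to one. The largest is $a_0$, so $a_0\ge(2L+1)^{-n}=2/W$. By~\eqref{eq:vdc}, the mean of $F(\gamma(t))$ over $[T_0,T_0+W]$ is at least $a_0-1/W\ge1/W$.

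On the other hand, suppose that some coordinate of $x$ has distance at least $1/q$ from $\Z$. Since $\sin(\pi/q)\ge2/q$,
\[
F(x)\le(1-4/q^2)^L\le e^{-4n^2q^2}<1/W .
\]
The last step uses $\ln L\le\sqrt L$, which gives $\ln W\le1+2n+n^2q^2$. Consequently, there are $t\in[T_0,T_0+W]$ and $z\in\Z^n$ with $\|\gamma(t)-z\|<1/q$. The inequality is strict and $\gamma(t)\in\cl(S)$, so $z\in S^{1/q}$.

Finally, $\|\gamma(t)\|_2\le\inf\{\|x\|_2:x\in S,\ g(x)\ge T_0+W\}$. This infimum is moderate by Theorem~\ref{thm:qe}.
\end{proof}

\paragraph{Restriction to a hyperplane.}
Let $\xi^\top x=k$ be a hyperplane as in part~(a). Complete $\xi$ to a unimodular matrix by Lemma~\ref{lem:basis}, and let $(B\mid b)$ be the inverse transpose. Its entries are at most $n!(L+1)^n$ in absolute value. The map $w\mapsto kb+Bw$ takes $\Z^{n-1}$ onto the integer points of the hyperplane. With $\tilde q=q\max\{1,\|B\|\}$, it takes points at distance at most $1/\tilde q$ to points at distance at most $1/q$.

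Substituting this map into $\Phi$ gives a description with one variable less. Its degrees are at most $d$, and its bit size $\tilde\tau$ satisfies
\[
\tilde\tau+\log_2\tilde q\le(\tau+\log_2q)\,d^{p(N)}
\]
for a fixed polynomial $p$. After at most $n$ restrictions, the total factor is at most $d^{np(N)}$. Numbers that are moderate for the restricted instances are therefore moderate for the original one.

\begin{theorem}[Small Nearly Integral Solutions]\label{thm:size}
Let $S$ be given by~\eqref{eq:desc}, and suppose that $S\cap\Z^n\neq\emptyset$. Then, for every integer $q\ge2$, there is $z\in S^{1/q}\cap\Z^n$ with
\[
\|z\|\le(2^\tau q)^{d^{\poly(N)}} .
\]
\end{theorem}

\begin{proof}
The case $n=0$ is trivial. If $g$ is unbounded on $S$, use Lemma~\ref{lem:dichotomy}(b). Otherwise, restrict to a hyperplane from part~(a) that contains an integer point of $S$, and repeat. This ends after at most $n$ restrictions. The point obtained has moderate norm, and so does its image in $\Z^n$.
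\end{proof}

For fixed $N$, the number of digits is polynomial in $\tau$, $d$ and $\log q$. This contrasts with the exact solutions of Pell equations~\cite{Lag}. Exponential dependence on $N$ is necessary, as the system $x_1\ge2$, $x_{i+1}\ge x_i^d$ shows.

\subsection{Mixed-Integer Optimization}

Let $f(x,y)$ be an integer polynomial that also has degree at most $d$ and bit size at most $\tau$. Call $(x,y)$ \emph{$\eps$-feasible} if it satisfies $\Phi$ and $x$ is $\eps$-integral. Put
\begin{align*}
\OPT&=\inf\{f(x,y):\Phi(x,y),\ x\in\Z^n\},\\
S(\lambda)&=\{x:\Phi(x,y)\text{ and }f(x,y)\le\lambda\text{ for some }y\},
\end{align*}
where $\inf\emptyset=+\infty$.

\begin{lemma}\label{lem:cutoff}
Either $f$ is unbounded below on the $(1/q)$-feasible points, or $\OPT\ge-M$ for a moderate number $M$.
\end{lemma}

\begin{proof}
For $n=0$, apply Theorem~\ref{thm:qe} to $\{\lambda:S(\lambda)\ne\emptyset\}$. Let $n\ge1$. If $g$ is unbounded on $S(\lambda)$ for every integer $\lambda$, then Lemma~\ref{lem:dichotomy}(b) gives the first alternative.

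Otherwise, consider the set of real $\lambda$ for which $g$ is bounded on $S(\lambda)$. It is nonempty, closed downwards, and defined with two quantifier blocks. So it contains a moderate integer $\lambda$. By Lemma~\ref{lem:dichotomy}(a), the integer points of $S(\lambda)$ lie on hyperplanes with moderate data. Restrict $\Phi$ and $f$ to each of them, and use induction. If the first alternative holds for one restriction, it holds for $\Phi$. If not, $\OPT$ is at least the minimum of $\lambda$ and the lower bounds for the restrictions.
\end{proof}

\begin{theorem}[Optimization in Fixed Dimension]\label{thm:opt}
Fix $N$, and let $\eps,\eta\in(0,1]$ be rational. In time polynomial in the encoding size of the input, $d$ and $1/\eps$, we can do one of the following:
\begin{enumerate}
\item correctly assert that $S\cap\Z^n=\emptyset$;
\item correctly assert that $f$ is unbounded below on the $\eps$-feasible points;
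\item return a real algebraic $\eps$-feasible point with $f(x,y)\le\OPT+\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q=\lceil2/\eps\rceil$. Apply Lemma~\ref{lem:cutoff} to the formula ``$\Phi(x,y)$ and $\|z-x\|\le1/q$'', with $z$ as the integer variables. Its bound gives an integer $M$ of polynomial bit size with the following property: either assertion~2 holds, or $f\ge-M$ on all $(1/q)$-feasible points.

We now use Theorem~\ref{thm:main} with tolerance $1/q$. If it returns a point for $S(-M-1)$, make assertion~2. Otherwise $\OPT\ge-M-1$. Next run it on $S$. Either assertion~1 holds, or we obtain an $\eps$-feasible point and an upper bound on its value of polynomial bit size. Bisect between these two bounds. A call on $S(\lambda)$ gives either an $\eps$-feasible point of value at most $\lambda$, or the bound $\OPT\ge\lambda$. Stop when the upper bound exceeds the lower bound by at most $\eta$.
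\end{proof}

\section{Sentences with Alternating Quantifiers}\label{sec:quant}

Let $\mathsf Q=\mathsf Q_1x_1\cdots\mathsf Q_rx_r$ be any sequence of existential and universal quantifiers, each ranging over all of $\Z$ or all of $\R$. For $S\subseteq\R^r$, write $\mathsf Q(S)$ for the sentence $\mathsf Q_1x_1\cdots\mathsf Q_rx_r:x\in S$. Clearly $\mathsf Q(S)$ implies $\mathsf Q(S^\eps)$.

For $X\subseteq\R^k\times\R^n$, write
\[
X_p=\{x:(p,x)\in X\},\qquad \Pi(X)=\{p\in\R^k:X_p\cap\Z^n\ne\emptyset\}.
\]
We first give a parametric form of the decomposition, in the spirit of Kannan's test sets~\cite{Kan}.

\begin{lemma}[Test Maps]\label{lem:test}
Given a description of $X\subseteq\R^k\times\R^n$ and a rational $\eps\in(0,1]$, we can compute finitely many semialgebraic partial maps $h_j:\R^k\to\R^{n_j}$ and rationals $\eps_j>0$ such that, for all $p\in\R^k$:
\begin{enumerate}
\item[(i)] if $X_p$ has an integer point, then some $h_j(p)$ is defined and $(\eps_j/2)$-integral;
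\item[(ii)] if some $h_j(p)$ is defined and $\eps_j$-integral, then $X_p$ has an $\eps$-integral point.
\end{enumerate}
\end{lemma}

\begin{proof}
For $n=0$, take one map to $\R^0$, defined where $X_p\neq\emptyset$. For $n\ge1$, form the Lattice Segment Cover of order $q=\lceil2/\eps\rceil$ in each fiber $X_p$. The remainders $Y_p$ and the projections~\eqref{eq:proj} form semialgebraic families, which Theorem~\ref{thm:qe} computes. Define successively
\[
h_j(p)=\sel\{x\in Y_p:\ \|x-h_i(p)\|>\eps/2\text{ for all }i<j\},\qquad\eps_j=\eps,
\]
wherever the earlier maps are defined and this set is nonempty.

By Theorem~\ref{thm:cover}, each $Y_p$ is covered by a number of cubes of side $\eps/2$ that is bounded independently of $p$. Each cube contains at most one point $h_j(p)$, so the process ends. At that stage, every point of $Y_p$ is within $\eps/2$ of some $h_j(p)\in X_p$.

Now add the maps obtained by induction for each projected family, with tolerance $1/q'$. Properties (i) and (ii) follow from Lemma~\ref{lem:lift}.
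\end{proof}

For arbitrary sets $A\subseteq A'\subseteq\R^k$, call $(X,\delta)$ a \emph{sandwich} for $(A,A')$ if $X$ has a description, $\delta\in(0,1]$ is rational, and
\[
A\subseteq\Pi(X),\qquad\Pi(X^\delta)\subseteq A' .
\]
Here $X^\delta$ is thickened in all coordinates, including $p$.

\begin{lemma}[Complements]\label{lem:complement}
From a sandwich for $(A,A')$ we can compute a sandwich for $(\R^k\setminus A',\R^k\setminus A)$.
\end{lemma}

\begin{proof}
Let $(X,\delta)$ be the given sandwich. Apply Lemma~\ref{lem:test}, with tolerance $\delta$, to $\hat X=X+([-\delta,\delta]^k\times\{0\})$. Let $h_1,\dots,h_J$ be the resulting maps. Put $\delta'=\min\{\delta,\eps_1/2,\dots,\eps_J/2\}$ and
\[
Y=\bigl\{(p,u_1,\dots,u_J):\ \eps_j<\|h_j(p)-u_j\|\le\tfrac12\text{ whenever $h_j(p)$ is defined}\bigr\},
\]
where $u_j\in\R^{n_j}$. We claim that $(Y,\delta')$ is the required sandwich.

Let $p\notin A'$. Then $p\notin\Pi(X^\delta)$, so $\hat X_p$ has no $\delta$-integral point. By~(ii), no $h_j(p)$ is $\eps_j$-integral. Take $u_j$ to be an integer point nearest to $h_j(p)$, or zero if $h_j(p)$ is undefined. This shows that $p\in\Pi(Y)$.

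Let $p\in\Pi(Y^{\delta'})$. Then there is $(p',u)\in Y$ with $\|p'-p\|\le\delta'$ and with $u$ being $\delta'$-integral. Suppose that $h_j(p')$ is defined. Some coordinate of $h_j(p')-u_j$ has absolute value in $(\eps_j,\frac12]$. The same coordinate of $h_j(p')$ then has distance greater than $\eps_j-\delta'\ge\eps_j/2$ from $\Z$. By~(i), the set $\hat X_{p'}$ has no integer point. It contains $X_p$, so $p\notin\Pi(X)$, and hence $p\notin A$.
\end{proof}

\begin{theorem}[Arithmetic with a Tolerance]\label{thm:quant}
There is an algorithm that, given a quantifier-free description of $S\subseteq\R^r$, a sequence $\mathsf Q$ and a rational $\eps\in(0,1]$, correctly asserts either that $\mathsf Q(S^\eps)$ is true or that $\mathsf Q(S)$ is false. When $r$, $s$, $d$ and $\eps$ are all fixed, it runs in polynomial time.
\end{theorem}

\begin{proof}
Start with the sandwich $(S,\eps)$ for $(S,S^\eps)$, where $k=r$ and $n=0$. Apply the quantifiers to both sets of the pair, innermost first, and update the sandwich $(X,\delta)$ as follows.
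\begin{itemize}
\item For $\exists x_k\in\Z$, keep $X$ and regard $x_k$ as one of its integer coordinates.
\item For $\exists x_k\in\R$, project $X$ along $x_k$. This commutes with thickening.
\item For a universal quantifier, write $\forall=\neg\exists\neg$ and use Lemma~\ref{lem:complement} twice.
\end{itemize}
At the end, $k=0$. Then $\mathsf Q(S)$ implies that $X$ has an integer point, and an integer point of $X^\delta$ implies $\mathsf Q(S^\eps)$. Algorithm~\ref{alg:main}, applied to $(X,\delta)$, therefore gives one of the two assertions.

The bounds on the number and degrees of polynomials in Theorem~\ref{thm:qe} do not involve the coefficients. Neither does the bound in Theorem~\ref{thm:cover}. Hence the number of steps, the numbers of variables, the degrees and the reciprocal tolerances are all bounded in terms of $r,s,d,\eps$. When these are fixed, we perform a bounded number of polynomial-time steps.
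\end{proof}

\section{Characterization of Decidable Tolerances}\label{sec:char}

Let $\psi:\Z_{\ge0}\to\Q\cap(0,\frac12]$ be computable and nonincreasing. The \emph{$\psi$-feasibility problem} is the following: given a description of $S$, either return $z\in\Z^n$ with $z\in S^{\psi(\|z\|)}$, or correctly assert that $S\cap\Z^n=\emptyset$. We say that $\psi$ has \emph{power decay} if there is $\alpha>0$ with $\psi(R)\le R^{-\alpha}$ for all large $R$.

\begin{theorem}\label{thm:threshold}
The $\psi$-feasibility problem has an algorithm if and only if $\psi$ does not have power decay.
\end{theorem}

\begin{proof}
Suppose that $\psi$ does not have power decay. Write the bound of Theorem~\ref{thm:size} as $R_q=(2^\tau q)^C$, where the integer $C$ is computed from $N$ and $d$. We claim that $\psi(R_q)\ge1/q$ for some $q\ge2$. Otherwise, for all large $q$ and $R_q\le R<R_{q+1}$, we would have $\psi(R)<1/q\le R^{-1/(2C)}$.

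Find such a $q$ by search. Then test every $z\in\Z^n$ with $\|z\|\le R_q$ for membership in $S^{1/q}$. Any member is a valid answer, because $\psi$ is nonincreasing. If there is none, Theorem~\ref{thm:size} gives $S\cap\Z^n=\emptyset$.

Conversely, suppose that $\psi(R)\le R^{-1/k}$ for $R\ge R_0$, where $k$ and $R_0$ are positive integers. We use a domination argument in the manner of Richardson~\cite{Ric}. Let $P\neq0$ be an integer polynomial of degree at most $d$, and let $a$ be the sum of the absolute values of its coefficients. Put $\beta(x)=2ad\,(2+\|x\|_2^2)^d$ and
\[
S=\{(x,u):\ P(x)=0,\ \ u\ge1+R_0\,\beta(x)^k\}.
\]
An integer root of $P$ gives an integer point of $S$.

Now let $(z,u')$ be a valid answer. It lies within $\eta=\psi(\|(z,u')\|)$ of some $(x,u)\in S$. Then $u'\ge R_0\beta(x)^k$, so $\eta\le\psi(u')\le1/\beta(x)$. The mean value theorem gives
\[
|P(z)|\le ad\,(1+\|x\|)^d\,\eta\le\tfrac12 ,
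\]
and hence $P(z)=0$. An algorithm would thus solve Hilbert's tenth problem, which is impossible~\cite{Mat}.
\end{proof}

For example, a tolerance of order $1/\log\|z\|$ gives a decidable problem, while one of order $\|z\|^{-1/100}$ does not.

\section{Conclusions and future work}

With an integrality tolerance that is at least inverse polynomial, semialgebraic integer programming in fixed dimension needs neither convexity nor boundedness. The hardness of the known examples comes from deciding whether a nearly integral point is exactly integral.

The exponent in Theorem~\ref{thm:main} grows rapidly with the dimension, because each projection eliminates quantifiers again. We do not know whether time $(sd/\eps)^{\poly(N)}\poly(\langle\Phi\rangle)$ is possible. It would also be useful to find the optimal number of slabs in Corollary~\ref{cor:flat}, and to turn that cover into a practical branching rule.

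\end{document}
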